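# Information Geometry of Optimal Hard Decisions in Turbo and Low-Density Parity-Check Decoding

Claude

*Autonomous unpublished manuscript*

***Abstract*— An iterative decoder can be optimal without being exact, since the bit error rate depends only on the signs of its soft outputs. This is known to happen for binary variables on a single loop. We ask where else it happens. In the framework of Ikeda, Tanaka, and Amari, the question is whether the true posterior lies on an m–flat decision boundary whenever the distributions of the component decoders do. We answer it for turbo decoders with arbitrary interactions, for low-density parity-check (LDPC) decoders with soft constraints, and for any other set of component decoders at almost all interaction strengths. Unless the interactions on a connected component cancel completely, its decisions are always optimal if and only if it is loop-free or belongs to an explicit family, which we call necklaces. A necklace may contain arbitrarily large clusters with arbitrary internal interactions, and its whole decoding error is one scalar factor. Every other decoder in these classes converges to a wrong decision on an open set of inputs.**

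***Index Terms*— belief propagation, decision boundary, information geometry, low-density parity-check (LDPC) codes, turbo codes.**

## I. Introduction

Turbo and LDPC decoders approximate the maximization of the posterior marginals (MPM). Ikeda, Tanaka, and Amari [1], extending Richardson [2], described the approximation geometrically. At an equilibrium, the distributions of the component decoders lie on both an m–flat and an e–flat submanifold. The true posterior lies on the second, and the soft output is exact when it also lies on the first. They expressed the principal term of the error by a curvature, which vanishes for LDPC codes without loops of length four.

The MPM decoder, however, uses only signs. The discrepancy between the two submanifolds is harmless if it never carries the posterior across a decision boundary. We ask for which decoders this is so.

Loop-free decoders are exact [3]. McEliece, Rodemich, and Cheng [4] found that turbo decoding of two information bits gives optimal decisions. Aji, Horn, and McEliece [5] and Weiss [6] extended this to binary variables on a single loop. Watanabe [7, Sec. 6.3.1] rederived the result from the loop series [8], and noted that it can fail for bits off the loop. Recent work shows that the Bethe partition function of a balanced Ising model is exact only on forests [9]. To our knowledge, no converse for hard decisions has been given.

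There are two difficulties. The error is a sum of signed terms, which may cancel. Moreover, a higher order interaction can switch one coupling off as it switches another on, so a loop cannot always be isolated by fixing the other bits. This switching does produce new optimal decoders. We find all of them, and prove that there are no others in the classes named in the abstract (Theorem 2). The interactions are not assumed to be weak. As a consequence, we determine which turbo codes are decoded with the minimum bit error rate on the Gaussian channel (Theorem 3).

Section II formulates the problem, and section III prepares the tools. Section IV treats a single loop. Sections V and VI treat turbo and LDPC decoding. The classification is assembled in section VII and discussed in section VIII.

## II. Formulation of Optimal Hard Decoding

### A. Equilibria

Let $x\in\{-1,+1\}^N$. A *system* is a list of real functions $c_1(x),\dots,c_K(x)$, one for each component decoder. For a channel input $\alpha\in\mathbb R^N$, the posterior and the distributions used by the decoders are

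$$q\propto e^{\alpha\cdot x+\sum_rc_r(x)},\qquad p_0\propto e^{\lambda_0\cdot x},\qquad p_r\propto e^{\lambda_r\cdot x+c_r(x)}.$$

In the notation of [1], $\lambda_0=\alpha+\theta$ and $\lambda_r=\alpha+\zeta_r$. An equilibrium satisfies the m–condition, that $p_0,\dots,p_K$ have a common mean $\eta$, and the e–condition

$$\alpha=\sum_{r=1}^K\lambda_r-(K-1)\lambda_0. \tag{1}$$

As in [10], we take $\eta\in(-1,1)^N$ as the independent variable. It determines each $\lambda_r$ uniquely and analytically, and it is an equilibrium for exactly the input (1). For that input, $q\propto p_0\prod_r(p_r/p_0)$. Hence the mean $\eta^{MPM}$ of $q$ is

$$\eta^{MPM}_i=\frac{\Delta_i}{L},\qquad \Delta_i=E_0\Big[x_i\prod_r\frac{p_r}{p_0}\Big],\qquad L=E_0\Big[\prod_r\frac{p_r}{p_0}\Big],\tag{2}$$

where $E_0$ is the expectation under $p_0$. Affine terms of $c_r$ do not affect (2), and we disregard them.

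We write $\bar x_i=x_i-\eta_i$, $\sigma_i^2=1-\eta_i^2$, and $\chi_i=\bar x_i/\sigma_i$. The products of distinct $\chi_i$ are orthonormal under $p_0$, and $E_0[\chi_i^3]=-2\eta_i/\sigma_i$. Expanding (2) in this basis gives the loop series of [7], [8].

### B. Boundary Condition

The decision boundary of bit $i$ is the m–flat hyperplane $\{p: E_p[x_i]=0\}$. If the decisions are always optimal, it contains $q$ whenever it contains $p_0,\dots,p_K$. That is,

$$\Delta_i(\eta)=0\quad\text{whenever }\eta_i=0,\qquad i=1,\dots,N. \tag{B}$$

A failure of (B) cannot be avoided by choosing among equilibria. The following is proved in Appendix I.

*Theorem 1:* If (B) fails for bit $i$, there is a nonempty open set of inputs on which the equilibrium is unique, the decoder converges to it, and $\eta_i\eta_i^{MPM}<0$.

### C. Interaction Graph

Write $c_r$ as a multilinear polynomial. Join bits $u$ and $w$ by an edge of color $r$ when $\partial_u\partial_wc_r\not\equiv0$. These edges form a graph $G_r$, and all colors together form a multigraph $G$.

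A cycle is *mixed* if it has more than one color. Two parallel edges form a mixed cycle. A system is *connected* if $G$ is connected, *simple* if $G$ has no parallel edges, and *void* if $\sum_rc_r$ is affine. In a void system the posterior bits are independent, so there is nothing to decode. A simple system with an edge is not void.

Let $\operatorname{rk}$ denote the number of edges of a spanning forest, and put

$$\nu=\sum_r\operatorname{rk}G_r-\operatorname{rk}G.$$

This is the cycle rank of the *factor graph*, which joins each bit to the components of the $G_r$ containing it. It is zero exactly when $G$ has no mixed cycle.

*Definition 1:* Partition the bits into nonempty sets $Y_1,\dots,Y_g$, where $g\ge2$ and indices are taken modulo $g$. Let $U_k^\pm$ be the indicator that all bits of $Y_k$ equal $\pm1$. Consider *links* $J_kU_k^-U_{k+1}^+$ with $J_k\neq0$, and arbitrary functions $D_k$ of the bits in $Y_k$. Assign each of these terms to a decoder so that

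1. the links do not all belong to one decoder;
2. if $|Y_k|>1$, then $D_k$ and both links at $Y_k$ belong to one decoder.

A system of this form, up to sign changes of the bits, is a *necklace*.

When all $Y_k$ are single bits, this is the classical loop. The smallest new example is

$$c_1=J_1(1-x_1)(1+x_2)(1+x_3)+J_2(1-x_2)(1-x_3)(1+x_4),\qquad c_2=J_3x_1x_4 .$$

Here bits 2 and 3 lie off the loop of the factor graph.

## III. Reduction of Systems

Condition (B) holds if and only if it holds on each component of $G$. It is also preserved by the following three operations.

### A. Pinning

To *pin* bit $j$ is to substitute $x_j=+1$ or $x_j=-1$ in every $c_r$. A system obtained by pinning is a *face*, and a face with two free bits is a *square*.

Since $|\lambda_{r,k}-\lambda_{0,k}|\le\max|c_r|$, the ratios $p_r/p_0$ are uniformly bounded. As $\eta_j\to\pm1$, every limit point of $p_r$ belongs to the exponential family of the pinned $c_r$ and has the prescribed mean. Thus $\Delta_i$ converges to that of the face, and faces inherit (B).

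An edge $uw$ with $j\notin\{u,w\}$ survives at least one of the two pinnings of $j$. It survives both unless $uwj$ is a triangle in the color of that edge.

### B. Regrouping

Suppose $c=c'+c''$, where $c'$ and $c''$ have at most one variable in common. Their distributions with mean $\eta$ satisfy $p=p'p''/p_0$, because the right side is normalized and has the required form and mean.

A *block* is a bridge or a maximal 2-connected subgraph. Each nonlinear monomial of $c_r$ lies in one block of $G_r$, so (2) depends only on the list of blocks with their terms. We may therefore split a decoder into blocks, and merge decoders whose edges together contain no mixed cycle. This changes neither (2), nor the mixed cycles, nor $\nu$. In particular, a system with $\nu=0$ merges into one decoder and is exact.

A block consisting of one edge, with term $Jx_ux_w$, has

$$p/p_0=1+\beta_{uw}\chi_u\chi_w,\qquad 0<|\beta_{uw}|<1. \tag{3}$$

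When $\eta_u=0$ and $\eta_w=m$, it has

$$p=\tfrac14(1+mx_w+\delta x_ux_w),\qquad 2\delta=(1-m^2+\delta^2)\tanh 2J, \tag{4}$$

since $m\pm\delta=\tanh(\lambda_w\pm J)$.

### C. Summing Out a Private Bit

For a function $c$, let $Z(z)=\sum_xe^{c(x)}\prod_lz_l^{(1+x_l)/2}$, where $z_l=e^{2\lambda_l}$. Factors of a multilinear polynomial have disjoint variables. Hence the irreducible factors of $Z$ correspond to the components of the graph of $c$.

*Lemma 1:* Under $p\propto e^{\lambda\cdot x+c}$, the covariance of distinct bits $u,w$ is zero if they lie in different components. Otherwise it is a rational function of $z$ with reduced denominator $P^2$, where $P$ is the factor of their component.

*Proof:* The first claim is independence. In the second case the covariance is $4z_uz_w(PP_{uw}-P_uP_w)/P^2$, where subscripts denote derivatives. The irreducible $P$ divides none of $z_u,z_w,P_u,P_w$. ∎

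A bit $j$ is *private* if all its edges have one color, say 1. Replace $c_1$ by $c_1'=\ln\sum_{x_j}e^{c_1+ax_j}$. The distributions of $c_1'$ are the marginals of those of $c_1$ with $\lambda_{1,j}=a$, and the other ratios $p_r/p_0$ do not involve $x_j$. So the new system inherits (B). By Lemma 1, for all but finitely many $a$, its color-1 components are the old ones with $j$ deleted. For these $a$, connectedness and $\nu$ are preserved.

### D. Shortest Mixed Cycles

Let $C$ be a shortest mixed cycle of a simple system, with length $g\geq3$. It has no chord, since a chord would divide it into two shorter cycles, necessarily of one common color.

A bit $y\notin C$ is a *twin* of $v\in C$ if it forms a monochromatic triangle with each of the two edges of $C$ at $v$. Replacing $v$ by $y$ then gives another shortest mixed cycle. A bit outside $C$ that is not a twin is a *stray*.

*Lemma 2:* A twin forms monochromatic triangles with exactly two edges of $C$, and a stray with at most one. All strays can be pinned so that $C$ survives.

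*Proof:* Suppose $y$ forms such triangles with two disjoint edges. The two remaining arcs of $C$, closed through $y$, are cycles shorter than $g$, and so are monochromatic. These four cycles share edges at $y$, which makes $C$ monochromatic. For $g=3$, triangles with all three edges would do the same. This proves the first claim. Each stray therefore affects at most one edge of $C$, and the strays can be pinned one after another. ∎

## IV. Decoding With a Single Loop

### A. Exact Form of the Error

Let the system be connected with $\nu=1$. Choose two bits $u,w$ on the cycle of the factor graph, and divide that graph into two trees meeting only in $u$ and $w$. After regrouping there are two connected decoders, on sets $V_1,V_2$ with $V_1\cap V_2=\{u,w\}$. Put

$$I_r=E_{p_r}[\bar x_u\bar x_w],\qquad \kappa=\frac{I_1I_2}{\sigma_u^2\sigma_w^2}\in(-1,1).$$

Summing over the bits outside $V_1$ turns $p_2/p_0$ into $1+I_2\bar x_u\bar x_w/(\sigma_u^2\sigma_w^2)$. Therefore, for $i\in V_1$,

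$$L=1+\kappa,\qquad \Delta_i=\eta_iL+\frac{I_2T_{iuw}}{\sigma_u^2\sigma_w^2}, \tag{5}$$

where $T_{iuw}=E_{p_1}[\bar x_i\bar x_u\bar x_w]$ is the skewness tensor. The case $i\in V_2$ is symmetric.

### B. Necklaces

*Proposition 1:* Every necklace is connected and has $\nu=1$. For a connected system with $\nu=1$, the following are equivalent.

1. Condition (B) holds.
2. Pinning any bit to either value leaves no mixed cycle.
3. The system is a necklace.

In that case, at every equilibrium,

$$\eta^{MPM}=\frac{1-\kappa}{1+\kappa}\,\eta. \tag{6}$$

*Proof:* In a necklace the color changes only at singleton classes, so $\nu=1$. Pinning a singleton opens the ring. Pinning a bit of a larger class annihilates one of its two links. Thus 3) implies 2).

Assume 2). Then $x_u$ and $x_w$ are independent under $p_1$ given $x_i$, for every $i\in V_1$. Write $E_{p_1}[\bar x_u|x_i]=b_u\bar x_i$, and likewise for $w$. Then $I_1=b_ub_w\sigma_i^2$ and $T_{iuw}=-2\eta_iI_1$. Substitution in (5) gives (6), and hence 1).

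Assume 1). Pinning $u$ or $w$ leaves no mixed cycle, so let $i\in V_1\setminus\{u,w\}$. The function $I_2$ does not depend on $\eta_i$ and, by Lemma 1, is not identically zero. By analyticity, $T_{iuw}=0$ whenever $\eta_i=0$. There, under $p_1$,

$$2T_{iuw}=\operatorname{Cov}(x_u,x_w|x_i=1)-\operatorname{Cov}(x_u,x_w|x_i=-1),$$

and the fields $\lambda_{1,l}$, $l\ne i$, are unrestricted. If these equal covariances were not identically zero, the polynomials $Z^\pm$ of the two pinnings of $c_1$ would have a common factor, by Lemma 1. It would divide $Z=Z^-+z_iZ^+$, which is irreducible. Hence both pinnings disconnect $u$ from $w$ in color 1. This proves 2).

It remains to derive 3) from 2). If there are parallel edges, their two components share no third bit, since $\nu=1$. A third bit could then be pinned so that both edges survive. So $N=2$, and the system is a necklace.

Otherwise let $v_1\cdots v_g$ be a shortest mixed cycle. By Lemma 2, no shortest mixed cycle has a stray. Let $Y_k$ consist of $v_k$ and its twins. Replacing a vertex by a twin does not change these classes. For $g=3$, this is because only one position admits twins. For $g\ge4$, the position of a twin is determined by its monochromatic triangles with the $g-2$ unchanged edges.

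Thus every choice of one bit $v_k$ from each $Y_k$ gives a shortest mixed cycle, with the same colors. Since these cycles have no chords, edges occur only within a class or between consecutive classes.

Let $r$ be the color of $v_kv_{k+1}$. By Lemma 2, $\partial_{v_k}\partial_{v_{k+1}}c_r$ depends only on bits of $Y_k\cup Y_{k+1}$. For $y\in Y_k\setminus\{v_k\}$, one value of $x_y$ must remove one of the two cycle edges at $v_k$, and the opposite value must remove the other. Therefore

$$\partial_{v_k}\partial_{v_{k+1}}c_r=\gamma_k\prod_{y\in (Y_k\cup Y_{k+1})\setminus\{v_k,v_{k+1}\}}(x_y\pm1).$$

Here $\gamma_k$ is the coefficient in $c_r$ of the monomial on $Y_k\cup Y_{k+1}$. The sign at $y$ is the coefficient of that monomial with $y$ omitted, divided by $\gamma_k$. Both are independent of the chosen representatives, and the two links at $Y_k$ have opposite signs at $y$. After sign changes, we can subtract the links of Definition 1 and remove all edges between classes. What remains are the terms $D_k$, in the required colors. ∎

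## V. Hard Decisions of Turbo Decoding

### A. Parallel Edges

Let $K=2$, and call a square *double* if it carries edges of both colors. The next two lemmas are proved in Appendices II and III.

*Lemma 3:* Suppose a connected system with $K=2$ and $N=3$ satisfies (B) and has a double square. Then it is void, and the opposite square is also double.

*Lemma 4:* A system with $K=2$ that satisfies (B) and is not simple has a double square.

*Proposition 2:* If a connected system with $K=2$ satisfies (B) and is not simple, then $N=2$ or the system is void.

*Proof:* Take a double square, on a pair $uw$. Reverse one pinned bit $j$. If $j$ is isolated in the face on $u,w,j$, the square is unchanged. Otherwise it stays double by Lemma 3. So every square on $uw$ is double.

Let $uj$ be an adjacent edge. It survives in some face on $u,w,j$. That face is void by Lemma 3, so $uj$ also has a double square. By connectedness, every square on every edge is double. If $N\ge3$, each such square lies in a connected three-bit face, which is void. Hence all mixed derivatives of $c_1+c_2$ vanish. ∎

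### B. Exclusion of a Second Loop

We treat simple systems with any number of decoders at the same time.

*Proposition 3:* Let a connected system satisfy (B) and not be void. If $K=2$, or if the system is simple, then $\nu\le1$.

*Proof:* Take a counterexample with the smallest $N$. It is simple by Proposition 2, and every regrouping of it is again a smallest counterexample. Let $g$ be the length of its shortest mixed cycle.

*Step 1: No two bits can be pinned so that a mixed cycle survives.*

Suppose otherwise, and take a minimal face with a mixed cycle, on a set $U$. It is connected, and $|U|\le N-2$. Call a pinned bit *attached* if releasing it creates an edge to $U$. Since $G$ is connected, some assignment outside $U$ has an attached bit. Reversing an unattached bit does not change the face on $U$. By reversing bits one at a time, we therefore reach an assignment with the same face and an attached bit $j$.

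The face on $U\cup\{j\}$ is connected, simple, and smaller than the system, so it has $\nu=1$. A pinning of $j$ leaves a mixed cycle, contrary to Proposition 1.

By Lemma 2, it follows that each shortest mixed cycle has at most one stray.

*Step 2: If $K=2$ or $g\ge4$, no bit is private.*

Sum out a private bit $j$ with a generic field $a$. New edges join neighbors of $j$ and have its color. If $g\ge4$, all triangles are monochromatic, so the new system is still simple. In either case, minimality forces it to be void. Letting $a\to\pm\infty$, we find that both pinnings of $\sum_rc_r$ at $j$ are affine. Then the simple graph $G$ is a star, contrary to $\nu\ge2$.

*Step 3: The case $g\ge4$.*

Suppose a vertex $v$ of a shortest mixed cycle $C$ has a twin $y$, and call their color red. Let $C'$ be $C$ with $v$ replaced by $y$. By Step 2 there is an edge $vj$ that is not red, and $j$ lies outside both cycles. Since triangles are monochromatic, $j$ is adjacent neither to $y$ nor to the neighbors of $v$ on $C$. If $j$ were a twin for $C$ or $C'$, substituting it in $C$ would thus give a shortest mixed cycle with the chord $vj$. So $j$ is a stray for both. By symmetry, $y$ has a neighbor $j'$ that is a stray for both. As $j'\neq j$, this contradicts Step 1.

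There are no twins, so the system consists of $C$ and one bit $j$, which has edges of at least two colors. The neighbors of $j$ divide $C$ into arcs. At least two arcs have their ends joined to $j$ in different colors, and each of these has length at least $g-2$. Hence $g=4$, $G$ is the complete bipartite graph $K_{2,3}$, and every block is an edge. Split into blocks and merge the two edges at $j$. Now $j$ is private, contrary to Step 2.

*Step 4: The case $g=3$, $N\ge5$.*

Every mixed triangle has a twin. So there is an edge $uw$, not red, such that the set $Y$ of bits joined in red to both $u$ and $w$ has at least two members. Each triangle $uyw$, $y\in Y$, has at most one stray. This leaves two possibilities.

In the first, one bit $j$ lies outside $Y\cup\{u,w\}$, and $Y$ is a red clique. The only possible cycle without red edges is $uwj$. It is not mixed, since all members of $Y$ would be its strays. We can therefore merge the other colors into one, blue. By Step 2, any two bits $y,y'\in Y$ are joined to $j$ in blue. Then $u$ and $w$ are both strays of the mixed triangle $yjy'$, a contradiction.

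In the second, all bits lie in $Y\cup\{u,w\}$, and the edges that are not red form a matching. Merge them into blue. By Step 2 the matching is perfect, so it contains three edges $uw$, $vv'$, $yy'$. No red monomial contains $x_yx_{y'}$. Hence each of the four red edges between $\{u,w\}$ and $\{v,v'\}$ survives at least two of the four pinnings of $(y,y')$. Some pinning keeps two of them. Together with the blue edges $uw$ and $vv'$, they contain a mixed cycle, contrary to Step 1.

*Step 5: The case $g=3$, $N\le4$.*

Since $\nu\ge2$, we have $N=4$. If there is a monochromatic 4-cycle, both diagonals must be present in other colors. This violates (B) by Appendix IV-A.

Otherwise, if there is a monochromatic triangle, take it as one decoder and the remaining star as the other. The fourth bit is private, contrary to Step 2.

Otherwise every block is an edge, and there are five or six edges. Six edges violate (B) by Appendix IV-B. With five, let $y,y'$ be the nonadjacent bits and $u,w$ the others. Regroup into $\{yu,yw,y'u\}$ and $\{uw,y'w\}$. Then $y$ is private, again contrary to Step 2. ∎

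## VI. Hard Decisions of LDPC Decoding

The soft constraints of [1] are $c_r=\rho\tilde y_r\prod_{l\in\mathcal L_r}x_l$, with $0<\rho<\infty$ and $\tilde y_r=\pm1$. We assume that the rows $\mathcal L_r$ of the parity-check matrix are distinct.

*Proposition 4:* If such a system satisfies (B), it is simple.

*Proof:* Suppose first that a pair $u,w$ lies in $n\ge3$ checks. On a square their couplings are $\epsilon_r\rho$, with $\epsilon_r=\pm1$. The $\epsilon_r$ are distinct signed monomials in the pinned bits, so we can choose the square with $\sum_r\epsilon_r\ne0$. At $\eta_u=0$, (4) gives

$$\Delta_u=\frac\delta4\big(h(s_+)-h(s_-)\big),\qquad s_\pm=\frac{\delta}{1\pm m},$$

$$h(s)=\frac{\prod_r(1+\epsilon_rs)-\prod_r(1-\epsilon_rs)}{s}.$$

By (4), $s_+$ is not constant in $m$, and $s_-=(\tau-s_+)/(1-\tau s_+)$ with $\tau=\tanh2\rho$. So (B) makes the polynomial $h$ invariant under this substitution. It is then bounded at infinity, hence constant. But $h(0)=2\sum_r\epsilon_r\neq0$. If both signs occur, $h(1)=0$. If not, $|h(1)|=2^n>2n=|h(0)|$. This is a contradiction.

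Thus each pair lies in at most two checks. Suppose checks 1 and 2 share $u,w$, and label them so that there is a bit $j\in\mathcal L_1\setminus\mathcal L_2$. A face on $u,w,j$ has one cubic term, one term $x_ux_w$, and at most one each of $x_ux_j$ and $x_wx_j$. At $\eta=0$, each ratio $p_r/p_0$ is one plus $\pm t$ times its monomial, where $t=\tanh\rho$. Therefore $|\Delta_j|$ is $t^2$ or $t^2(1\pm t)$, contrary to (B). ∎

## VII. Classification of Optimal Decoders

### A. General Component Decoders

Fix any $c_1,\dots,c_K$, and consider the systems $(v_1c_1,\dots,v_Kc_K)$ with $v\in\mathbb R^K$. Their posteriors form the manifold $M_S$ of [1]. Since $\Delta_i$ is analytic in $v$, condition (B) holds either on a null set of $v$ or for all $v$. Suppose it holds for all $v$.

A simple component has $\nu\le1$ by Proposition 3. Now let $uw$ carry colors 1 and 2. Choose $v_1,v_2$ generic and the other $v_r$ zero. By Proposition 2, these two colors have no other edge at $u$ or $w$.

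Suppose color 3 has an edge $uj$, where possibly $j=w$. Keep these three decoders, and take a face on $\{u,w,j\}$ in which that edge survives. If color 3 does not connect $u$ to $w$ there, the face has $\nu=1$ and violates Proposition 1. If it does, sum out $j$ when $j\ne w$, which leaves three parallel edges. By (3), at $\eta_u=0\ne\eta_w$,

$$\Delta_u=\beta_1\beta_2\beta_3E_0[\chi_w^3]\ne0.$$

So the component consists of two bits and two edges. Every component therefore has $\nu\le1$.

### B. Main Theorem

*Theorem 2:* Suppose that no component of $G$ with an edge is void, and that one of the following holds:

- $K=2$;
- the system is simple;
- the system is an LDPC system as in section VI;
- the system is $(v_1c_1,\dots,v_Kc_K)$, with $v$ outside a null set that depends on the $c_r$.

Then the following are equivalent.

1. For every input, every equilibrium has $\operatorname{sgn}\eta=\operatorname{sgn}\eta^{MPM}$.
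2. For almost every input, some equilibrium has $\operatorname{sgn}\eta=\operatorname{sgn}\eta^{MPM}$.
3. Condition (B) holds.
4. Every component of $G$ has no mixed cycle or is a necklace.

*Proof:* Equilibria exist (Appendix I), so 1) implies 2). Theorem 1 shows that 2) implies 3). Given 3), every component has $\nu\le1$ by Propositions 3 and 4 and section VII-A, and Proposition 1 gives 4). Section III-B and (6) show that 4) implies 1). ∎

Void components must be excluded. The system $c_1=-c_2=x_1x_2x_3$ has $\nu=2$, yet it satisfies (B), because reversing any bit exchanges the two decoders.

### C. Consequences for Codes

In an LDPC system, pinning a bit off a cycle of the Tanner graph leaves that cycle intact. A necklace is therefore a ring of checks of weight two, whose rows sum to zero. In [1] the parity-check matrix has full row rank. For such a matrix and any $\rho$, the decisions agree with those of $q$ for all inputs if and only if the Tanner graph has no cycle.

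Next consider a turbo code with linear encoders on the additive white Gaussian noise channel. Then $c_r=\sum_j\mu_{rj}y_{rj}(x)$ with monomials $y_{rj}$, and $(\alpha,\mu)$ has a positive density [1, Appendix I]. For almost every $\mu$, no nonempty signed sum of the $\mu_{rj}$ vanishes. Then two bits are adjacent in $G_r$ exactly when they occur together in a parity bit of encoder $r$. No component with an edge is void. No edge is removed by pinning other bits, so every necklace is a plain cycle.

If 4) of Theorem 2 fails, Theorem 1 and Fubini's theorem give a set of received words of positive probability on which the decoder chooses the strictly less probable value of a bit. We obtain the following.

*Theorem 3:* At any noise level, the equilibria of turbo decoding attain the minimum bit error rate if and only if every component of $G$ has no mixed cycle or is itself a cycle. This holds for every rule of choosing among equilibria. In particular, if each encoder connects all $N\ge3$ information bits, the bit error rate exceeds the minimum for every interleaver.

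## VIII. Discussion and Conclusion

We have determined when the gap between the e–flat and m–flat submanifolds of [1] leaves all hard decisions intact. The single-loop theorem of [4]–[6] extends to necklaces, and in the classes of Theorem 2 it extends no further.

Correct signs also restrict the magnitudes. By (6), the soft output of an optimal decoder is proportional to the true one on each component. The correction term of [1] is then replaced by a scalar factor that is exact at every interaction strength.

Some cases remain open. We have not classified the exceptional strengths when $K\ge3$ and parallel edges are present, apart from LDPC systems. As in [1], all distributions are positive, so $\rho=\infty$ is not covered. The inputs range over $\mathbb R^N$, and a channel with finitely many outputs may miss the open set of Theorem 1. Finally, Theorem 3 does not estimate the size of the loss.

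## Appendix I: Proof of Theorem 1

Let $\Psi_{r,k}(\lambda)=\tanh^{-1}E[x_k]-\lambda_k$, where $E$ refers to the distribution proportional to $e^{\lambda\cdot x+c_r}$. The decoder updates its messages by

$$\xi_r\leftarrow\Psi_r\Big(\alpha+\sum_{s\ne r}\xi_s\Big),$$

and the fixed points are the equilibria. We update simultaneously; the turbo messages are subsequences of these messages. Since $|\Psi_{r,k}|\le\max|c_r|$, the update maps a compact box into itself and has a fixed point.

We adapt the usual strong-field contraction argument (see [11, Sec. 2.2]) to leave one field free. We have $\partial\Psi_{r,k}/\partial\lambda_k=0$, and for $l\ne k$,

$$\frac{\partial\Psi_{r,k}}{\partial\lambda_l}=\frac{E[x_l|x_k=1]-E[x_l|x_k=-1]}2=O(e^{-2|\lambda_l|}).$$

Let $\alpha_l>A$ for all $l\ne i$. On the box, the entries of the Jacobian are $O(e^{-2A})$, except for bounded entries leading from bit $i$ to other bits. A product of two such Jacobians is $O(e^{-2A})$. For large $A$, the second iterate is therefore a uniform contraction. The equilibrium is then unique, attracting, and continuous in $\alpha$.

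If the analytic function $\Delta_i$ is not identically zero on $\eta_i=0$, it is nonzero at points of that slice whose other coordinates are arbitrarily close to 1. Since $\alpha-\lambda_0$ is bounded, their inputs lie in the region above. Move $\eta_i$ slightly, to the sign opposite to that of $\Delta_i$. Then $\eta_i\eta_i^{MPM}<0$, and this persists for nearby inputs. ∎

## Appendix II: Proof of Lemma 3

Name the bits $i,k,j$. Let the square $x_j=1$ have couplings $J_1,J_2\ne0$, and write

$$R_r=\exp\big(c_r|_{x_j=-1}-c_r|_{x_j=1}\big)=\text{const}+a_rx_i+b_rx_k+d_rx_ix_k.$$

Both vectors $(a_r,b_r,d_r)$ are nonzero. Otherwise $j$ has edges of only one color, so $\nu=1$, and Proposition 1 is violated.

At $\eta_i=0$, orthonormality shows that $\Delta_i$ is a positive multiple of

$$E_{p_1}[x_i\bar x_k\bar x_j]\,E_{p_2}[\bar x_k\bar x_j]+E_{p_2}[x_i\bar x_k\bar x_j]\,E_{p_1}[\bar x_k\bar x_j].$$

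For any $f(x_i,x_k)$, the moment $E_{p_r}[f\bar x_j]$ equals $\operatorname{Cov}_{p_r}(f,R_r|x_j=1)$ times a nonzero factor independent of $f$. Cancel these factors and let $\eta_j\to1$, with $\eta_k=m$.

Put $t_r=\coth2J_r$ and $e_r=a_r+t_rb_r$. By (4),

$$S_r:=t_r-\delta_r=\operatorname{sgn}(t_r)\sqrt{m^2+t_r^2-1},\qquad 1-m^2=\delta_r(t_r+S_r).$$

On the square we obtain

$$\operatorname{Cov}(\bar x_k,R_r)=\delta_r(e_r+b_rS_r-d_rm),\qquad \operatorname{Cov}(x_i\bar x_k,R_r)=2\delta_r(d_rS_r-b_rm).$$

The even and odd parts of (B) in $m$ are therefore

$$(b_1d_2+b_2d_1)(S_1S_2+m^2)+d_1e_2S_1+d_2e_1S_2=0, \tag{7}$$

$$(b_1b_2+d_1d_2)(S_1+S_2)+b_1e_2+b_2e_1=0. \tag{8}$$

### A. The Couplings Cancel

Suppose $J_1+J_2\ne0$. Then $S_1+S_2$ is not constant. If $|J_1|\ne|J_2|$, the functions $1,S_1,S_2,S_1S_2$ are linearly independent over $\mathbb R(m)$. If $J_1=J_2$, so are $1$ and $S_1$. In either case, (7) and (8) give

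$$b_1b_2+d_1d_2=b_1d_2+b_2d_1=b_1e_2+b_2e_1=d_1e_2+d_2e_1=0.$$

For either sign, the numbers $n_r=b_r\pm d_r$ satisfy $n_1n_2=0$ and $n_1e_2+n_2e_1=0$. Hence $n_1e_2=n_2e_1=0$.

If $(b_1,d_1)\ne0$, then $e_2=0$. This forces $(b_2,d_2)\ne0$, and so $e_1=0$. Thus either $b_r=d_r=0$ for both $r$, or $a_r=-t_rb_r$ for both $r$.

Exchanging $i$ and $k$ gives $a_1a_2+d_1d_2=0$, which excludes the first alternative. So $a_r=-t_rb_r$, and by symmetry $b_r=-t_ra_r$. Since $|t_r|>1$, we get $a_r=b_r=0$, and then $d_1d_2=0$. This is a contradiction. The couplings of every double square therefore cancel.

### B. The Other Squares

Now $t_2=-t_1$ and $S_2=-S_1$. Equations (7) and (8) say that $(e_2,-b_2,d_2)$ and $(e_1,b_1,d_1)$ are parallel. Hence

$$(a_2,-b_2,d_2)=\omega(a_1,b_1,d_1),\qquad\omega\ne0. \tag{9}$$

For each value of $x_k$, then, $R_1$ depends on $x_i$ exactly when $R_2$ does. Each square on $ij$ is thus edgeless or double, and its couplings cancel. The same holds for $kj$. So $c_1+c_2$ is affine.

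If $c_1$ has no cubic term, the square $x_j=-1$ has the same couplings as the square $x_j=1$. Suppose it has one. Put $\tilde R_1(x_i,x_k)=R_1(-x_i,x_k)$. By (9), $R_2=A-\omega\tilde R_1$ for a constant $A$, and $R_1R_2=AR_1-\omega R_1\tilde R_1$ is constant. The function $R_1\tilde R_1$ is even in $x_i$, and $R_1$ is not. So $A=0$ and $R_1\tilde R_1$ is constant, which means that $c_1$ has no term $x_kx_j$.

Every pair now has a double square, so the same argument removes the other two quadratic terms. The opposite square has couplings $-J_r\ne0$. ∎

## Appendix III: Proof of Lemma 4

Take a minimal face that is not simple, and suppose it has $n+1\ge3$ bits. Let $uw$ carry both colors. If $\partial_u\partial_wc_1$ and $\partial_u\partial_wc_2$ are nonzero at assignments $s$ and $s'$, then $s'=-s$, since a bit on which they agree could be pinned. Each derivative is thus supported at one point.

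It follows that both $c_r$ contain the monomial of full degree, so the argument applies to every pair. Each $s_l$ is a ratio of two coefficients of $c_1$ and does not depend on the pair. Hence, up to affine terms, $c_1$ and $c_2$ are multiples of $\prod_l(x_l+s_l)$ and $\prod_l(x_l-s_l)$. After sign changes,

$$e^{c_1}=1+a\,\mathbb 1[x=\mathbf 1],\qquad e^{c_2}=1+b\,\mathbb 1[x=-\mathbf 1],\qquad a,b>-1,\quad ab\ne0.$$

Set $\eta_i=0$, and $\eta_l=2t-1$ for $l\ne i$. Let $\pi_1,\pi_2,\pi$ be the probabilities with odds $e^{2\lambda_{1,l}},e^{2\lambda_{2,l}},e^{2\alpha_l}$. By symmetry they are the same for all $l\ne i$. The m–condition gives

$$2t=\pi_1+\frac{\pi_1+a\pi_1^n}{1+a\pi_1^n}=\pi_2+\frac{\pi_2}{1+b(1-\pi_2)^n}.$$

Put $\gamma=2(1+b)/(2+b)$. As $t\to0$, these equations and (1) give

$$\pi_1=t-\tfrac a2t^n+O(t^{n+1}),\qquad\pi_2=\gamma t+O(t^2),\qquad \pi-\pi_2=-\tfrac{a\gamma}2t^n+O(t^{n+1}).$$

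Since $\alpha_i=\lambda_{1,i}+\lambda_{2,i}$, condition (B) reads

$$\frac{1+a\pi^n}{1+a\pi_1^n}=\frac{1+b(1-\pi)^n}{1+b(1-\pi_2)^n}.$$

The coefficients of $t^n$ give $\gamma^n-1=n(\gamma-1)$. As $\gamma>0$, $\gamma\ne1$, and $n\ge2$, this contradicts Bernoulli's inequality. ∎

## Appendix IV: Two Systems of Four Bits

### A. A 4-Cycle With Separate Diagonals

Let one decoder, with distribution $p$ and fields $\lambda$, have the cycle 1234 as its graph. Its interactions $J_{uw}$ are pairwise. Let the edges 13 and 24 be separate blocks. At $\eta_1=\eta_3=0$, put $\mu_l=E_p[x_l\chi_2\chi_4]$. By (3),

$$\Delta_1=\beta_{24}(\mu_1+\beta_{13}\mu_3),\qquad\Delta_3=\beta_{24}(\mu_3+\beta_{13}\mu_1).$$

So (B) forces $\mu_1=0$, which says that $\operatorname{Cov}_p(x_2,x_4|x_1)$ does not depend on $x_1$. This covariance equals

$$\big(1-E_p[x_1x_3]^2\big)\prod_{l=2,4}\frac{\sinh2J_{l3}}{\cosh2(\lambda_l+J_{l1}x_1)+\cosh2J_{l3}}.$$

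Choose $\lambda_4=0$ and $\lambda_2\neq0$, and then choose $\lambda_1,\lambda_3$ so that $\eta_1=\eta_3=0$. The covariance now depends on $x_1$, so (B) fails.

### B. Six Separate Edges

Let every pair of four bits be a block, and take $\eta_1=\eta_2=\eta_3=0\ne\eta_4$. Label the first three bits so that $|\beta_{23}|$ is the largest of $|\beta_{12}|,|\beta_{13}|,|\beta_{23}|$. Expanding the product of the factors (3) gives

$$\Delta_1=E_0[\chi_4^3]\,\beta_{14}\beta_{24}\beta_{34}\,(\beta_{23}+\beta_{12}\beta_{13}).$$

This is nonzero because $|\beta_{12}\beta_{13}|<|\beta_{23}|$, so (B) fails.
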